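# Robust tensor decomposition via t-SVD: A short proof of the near-optimal statistical guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor decomposition (RTD) separates an observed tensor into a low-rank signal, sparse outliers and dense noise. For signals of low tubal rank, Wang, Jin and Tang bounded the error of a penalized least squares estimator and showed that the bounds are nearly minimax. This paper gives a short, self-contained proof of their guarantee. The interaction between the two estimation errors is counted as noise, after which one matrix inequality handles the tubal nuclear norm and all three outlier penalties. No error decomposition or cone condition is needed. The Gaussian bounds follow with smaller constants and for every tube length. The one exception is the zero signal, for which the published probability is shown to be false and is corrected. The lower bounds reduce to estimating the sign of a single entry.

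**Keywords:** Tensor SVD; Tubal nuclear norm; Sparse outliers; Estimation error; Minimax risk

## 1. Introduction

Multi-way data such as images and videos often carry both mild noise on every entry and large errors on a few. RTD describes such data by

$$\mathcal Y=\mathcal L^*+\mathcal S^*+\mathcal E, \tag{1}$$

and asks for the low-rank tensor $\mathcal L^*$ and the sparse tensor $\mathcal S^*$ in the presence of the noise $\mathcal E$.

For matrices, Agarwal, Negahban and Wainwright [2] analyzed least squares with a nuclear norm penalty, a sparsity penalty and a bound on the entries of the low-rank part. A textbook account is in [3, Section 10.7]. Gu, Gui and Han [4] studied tensors of low Tucker rank. For the tubal rank, which comes from the tensor singular value decomposition (t-SVD), Lu et al. [5] proved exact recovery without noise under incoherence conditions.

Wang, Jin and Tang [1] treated the noisy low-tubal-rank problem assuming only bounded entries. Their main result is an error bound in a deterministic form [1, Theorem 1] and a Gaussian form [1, Theorem 2]. It is accompanied by a minimax lower bound [1, Theorem 3].

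The simplest earlier proof of such two-component bounds that we know is that of [2,3], and [1] takes the same route. Each of the two errors is split into two parts. A rank inequality and a cone inequality are proved for the four parts [1, Lemma 1], and the error bound is derived from these. For Gaussian noise, [1] then bounds the spectral norms of all Fourier slices simultaneously.

This paper removes those steps. Its contributions are as follows.

- The deterministic bound (Theorem 1) is obtained by summing one matrix inequality (Lemma 1). The errors are never split, and the three outlier models are treated together.
- The Gaussian bound (Theorem 2) is proved with the tuning parameters of [1] and smaller constants. It uses an average over Fourier slices in place of a maximum. This also closes a gap, because the bound on the maximum in [1, Lemma 2] fails for very long tubes (Remark 3).
- The lower bound (Theorem 3) is proved with explicit constants by a one-dimensional calculation.

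Section 2 fixes notation and Section 3 recalls the estimator. Section 4 states the bounds and compares them with earlier work, and Section 5 concludes. All proofs are in the supplementary material at the end. They use no result of [1].

## 2. Notations and preliminaries

### 2.1. Notations

Tensors are real and of size $d_1\times d_2\times d_3$. We write $a\wedge b$ for the minimum, $a\vee b$ for the maximum, and $a_+=a\vee0$. Put

$$N=d_1d_2d_3,\qquad d=d_1\wedge d_2,\qquad D=\sqrt{d_1}+\sqrt{d_2}.$$

Then $d_1+d_2\le D^2$ and $4d\le D^2\le4(d_1\vee d_2)$.

For complex matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$ are the spectral, nuclear and Frobenius norms. The inner product is $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$, and $\langle A,B\rangle\le\|A\|\|B\|_*$. A vector is regarded as a matrix with one column. Its three norms all equal its Euclidean length, and its rank is 1 unless it is zero.

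The largest absolute entry of a tensor is $\|\cdot\|_{l_\infty}$. The standard normal distribution function is $\Phi$.

### 2.2. Tensor singular value decomposition

Only the Fourier description of the t-SVD is needed. The Fourier slices of a tensor $\mathcal T$ are

$$\widetilde{\mathcal T}_k=\sum_{l=1}^{d_3}e^{-2\pi\mathrm i(k-1)(l-1)/d_3}\,\mathcal T(:,:,l),\qquad k=1,\dots,d_3 .$$

**Definition 1** (Tubal rank, tubal nuclear norm, tensor spectral norm [1,5]).

$$r_{\rm t}(\mathcal T)=\max_k\operatorname{rank}\widetilde{\mathcal T}_k,\qquad \|\mathcal T\|_\star=\frac1{d_3}\sum_k\|\widetilde{\mathcal T}_k\|_*,\qquad \|\mathcal T\|_{\rm sp}=\max_k\|\widetilde{\mathcal T}_k\|.$$

Parseval's identity gives $\langle\mathcal A,\mathcal B\rangle=d_3^{-1}\sum_k\langle\widetilde{\mathcal A}_k,\widetilde{\mathcal B}_k\rangle$ for the entrywise inner product.

## 3. The problem formulation

### 3.1. The observation model

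We observe $\mathcal Y$ as in Eq. (1). Each outlier setting of [1] partitions the entries into $n$ groups of size $m$, with $mn=N$, as listed in Table 1.

**Table 1.** The three sparsity settings.

| Setting | Groups | $m$ | $n$ | Name of $R$ in [1] |
|---|---|---|---|---|
| 1 | single entries | $1$ | $d_1d_2d_3$ | $l_1$-norm |
| 2 | tubes $(i,j,:)$ | $d_3$ | $d_1d_2$ | $\mathrm{tube}_1$-norm |
| 3 | lateral slices $(:,j,:)$ | $d_1d_3$ | $d_2$ | $\mathrm{slice}_1$-norm |

Let $\mathcal T_g\in\mathbb R^m$ list the entries of $\mathcal T$ in group $g$. The outlier penalty and its dual norm are

$$R(\mathcal T)=\sum_g\|\mathcal T_g\|,\qquad R^*(\mathcal T)=\max_g\|\mathcal T_g\|.$$

Let $r=r_{\rm t}(\mathcal L^*)$, and let $s$ count the groups on which $\mathcal S^*$ is nonzero. The rank and sparsity ratios are $\varrho_{\rm r}=r/d$ and $\varrho_{\rm s}=s/n$. As in [1], the following is assumed throughout.

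**Assumption 1.** $\|\mathcal L^*\|_{l_\infty}\le\alpha$, where $\alpha$ is known.

### 3.2. The estimator

For $\lambda,\mu>0$, let $(\hat{\mathcal L},\hat{\mathcal S})$ be any solution of

$$\min_{\mathcal L,\mathcal S}\ \tfrac12\|\mathcal L+\mathcal S-\mathcal Y\|_{\rm F}^2+\lambda\|\mathcal L\|_\star+\mu R(\mathcal S)\quad\text{s.t.}\quad\|\mathcal L\|_{l_\infty}\le\alpha. \tag{2}$$

Write $\Delta_{\mathcal L}=\hat{\mathcal L}-\mathcal L^*$ and $\Delta_{\mathcal S}=\hat{\mathcal S}-\mathcal S^*$, and set

$$\mathrm{Err}=\|\Delta_{\mathcal L}\|_{\rm F}^2+\|\Delta_{\mathcal S}\|_{\rm F}^2 .$$

## 4. Statistical performance: Upper and lower error bounds

### 4.1. Upper bounds on the estimation error

#### 4.1.1. Deterministic bounds

Both penalties in Problem (2) are built from matrix nuclear norms. One is an average over Fourier slices and the other is a sum over groups. A single lemma therefore serves for both.

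**Lemma 1.** *For $\tau>0$ and $A,\Delta,W\in\mathbb C^{p\times q}$, define*

$$Q_\tau(A,\Delta,W)=2\langle W,\Delta\rangle+2\tau\big(\|A\|_*-\|A+\Delta\|_*\big)-\|\Delta\|_{\rm F}^2 .$$

*Then*

$$Q_\tau(A,\Delta,W)\le(2\tau^2+3\|W\|^2)\operatorname{rank}A+(p\wedge q)(\|W\|-\tau)_+^2 .$$

Summing this inequality gives the deterministic bound.

**Theorem 1.** *For an arbitrary noise tensor $\mathcal E$ and any $\lambda>0$, put*

$$w=R^*(\mathcal E)+4\alpha\sqrt m,\qquad \Xi=\frac{7d}{d_3}\sum_k\big(\|\widetilde{\mathcal E}_k\|-\lambda\big)_+^2 .$$

*In each of the three settings, if $\mu\ge w$, then*

$$\mathrm{Err}\le8\lambda^2r+(2\mu^2+3w^2)s+\Xi. \tag{3}$$

*If also $\lambda\ge\|\mathcal E\|_{\rm sp}$, then $\mathrm{Err}\le8\lambda^2r+5\mu^2s$.*

This contains all three parts of [1, Theorem 1], which assumes $\lambda\ge2\|\mathcal E\|_{\rm sp}$ and $\mu\ge2R^*(\mathcal E)+4\alpha\sqrt m$ and concludes $\mathrm{Err}\le18\lambda^2r+9\mu^2s$.

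#### 4.1.2. Non-asymptotic bounds

For Gaussian noise, the quantities $\Xi$ and $w$ are controlled by two elementary tail bounds.

**Lemma 2.** *Let $\mathcal E$ have independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma>0$.*

(I). *For each $k$ and $t\ge0$,*
$$\mathbb P\big[\|\widetilde{\mathcal E}_k\|>\sigma\sqrt{d_3}\,(4D+t)\big]\le e^{-D^2-t^2/4}.$$

(II). *With probability at least $1-1/n$, we have $R^*(\mathcal E)\le\sigma\sqrt{2m+8\log n}$.*

**Theorem 2.** *Let $\mathcal E$ be as in Lemma 2, let $\mathcal L^*\ne0$, and take $\lambda=4\sigma D\sqrt{d_3}$. Each of the following holds with probability at least $1-e^{-D^2}-1/n$.*

(I). *In Setting 1, with $\mu=4\sigma\sqrt{\log N}+8\alpha$,*

$$\frac{\mathrm{Err}}N\le576\,\sigma^2\varrho_{\rm r}+256\,(\sigma^2\log N+\alpha^2)\,\varrho_{\rm s}. \tag{4}$$

(II). *In Settings 2 and 3, with $m\ge\log n$ and $\mu=2\big(\sigma\sqrt m+3\sigma\sqrt{\log n}+2\alpha\sqrt m\big)$,*

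$$\frac{\mathrm{Err}}N\le576\,\sigma^2\varrho_{\rm r}+480\,(\sigma\vee\alpha)^2\varrho_{\rm s}. \tag{5}$$

*If $\mathcal L^*=0$, the same bounds hold with probability at least $1-d_3e^{-D^2}-1/n$.*

The next remarks relate these results to earlier ones.

**Remark 1** (Comparison with [1, Theorem 2]). The estimator and the values of $\lambda$ and $\mu$ are unchanged. The constants $576$, $256$, $480$ replace $1152$, $288$, $576$. The condition $m\ge\log n$ replaces $m\gg\log n$. The probability in [1] is $1-e^{-cD^2}-1/n$ for an unspecified absolute constant $c$, and Theorem 2 gives $c=1$ for every nonzero signal.

**Remark 2** (Origin of the ingredients). For a single low-rank component, Koltchinskii, Lounici and Tsybakov [6, Theorem 1] avoid a cone condition by using first-order optimality. They also treat the $l_1$-norm as the nuclear norm of a diagonal matrix. Oymak and Hassibi [7] bound a denoising error by the distance from the noise to a subdifferential, and Lemma 1 is an estimate of such a distance. Its subgradient has the form described by Watson [8], and matching it to the noise off the support follows [9]. Controlling $\langle\Delta_{\mathcal L},\Delta_{\mathcal S}\rangle$ through the entrywise constraint is an idea of [2]. Lemma 2(I) is a standard net argument [10].

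The simplification lies in how these are combined. Lemma 1 makes no assumption on $W$. It can therefore be applied to the groups of $\mathcal E-2\Delta_{\mathcal L}$, although this tensor depends on the estimator, and doing so decouples the two components. It also applies to Fourier slices whose noise exceeds $\lambda$, which removes the need to control their maximum.

**Remark 3** (The zero signal). For $\mathcal L^*=0$, Theorem 2 gives the probability of [1] with $c=1/2$ whenever $\log d_3\le D^2/2$. Some restriction on $d_3$ is necessary. Section S.6 shows that [1, Theorem 2] fails for $\mathcal L^*=\mathcal S^*=0$ as $d_3\to\infty$, for every absolute constant $c$. The same example refutes the estimate $\mathbb P[\|\mathcal E\|_{\rm sp}\ge2\sigma D\sqrt{d_3}]\le e^{-cD^2}$ of [1, Lemma 2].

### 4.2. Minimax lower bounds

We now bound the error of every estimator from below, for noise as in Lemma 2. Let $\mathbb A(r,s,\alpha)$ consist of the pairs $(\mathcal L,\mathcal S)$ such that $r_{\rm t}(\mathcal L)\le r$, $\|\mathcal L\|_{l_\infty}\le\alpha$, and $\mathcal S$ is nonzero on at most $s$ groups. Define

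$$\mathsf M=\inf_{(\hat{\mathcal L},\hat{\mathcal S})}\ \sup_{(\mathcal L^*,\mathcal S^*)\in\mathbb A(r,s,\alpha)}\mathbb E\Big[\frac{\mathrm{Err}}N\Big],$$

where the infimum is over all estimators.

**Theorem 3.** *In each of the three settings, for integers $1\le r\le d$ and $1\le s\le n$,*

$$\mathsf M\ge0.15\Big((\sigma\wedge\alpha)^2\,\frac rd+\sigma^2\,\frac sn\Big).$$

Since $\sigma\ge\sigma\wedge\alpha$, this contains all three parts of [1, Theorem 3]. The proof is the classical hypercube argument [11,12]. For fixed $\sigma$ and $\alpha$, it shows that Eq. (5) has the minimax order, and that Eq. (4) has it up to the factor $\log N$.

## 5. Conclusion

The error bound for t-SVD-based RTD follows from first-order optimality and one matrix inequality, applied to each Fourier slice and each outlier group. The argument lowers the constants of [1] and proves its Gaussian guarantee for every nonzero signal and every tube length. A scalar estimation problem supplies the lower bound.

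## Supplementary material

### S.1. Proof of Lemma 1

Let $\rho=\operatorname{rank}A$. By unitary invariance we may assume $A=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix}$, with $\Lambda$ positive diagonal of size $\rho\times\rho$. Partition $W$ in the same way and set

$$G=\begin{pmatrix}\tau I_\rho&0\\0&\theta W_{22}\end{pmatrix},\qquad\theta=\frac{\tau}{\tau\vee\|W\|}.$$

We have $\langle G,A\rangle=\tau\|A\|_*$. Since $\|G\|\le\tau$, we also have $\langle G,A+\Delta\rangle\le\tau\|A+\Delta\|_*$. Hence

$$Q_\tau(A,\Delta,W)\le2\langle W-G,\Delta\rangle-\|\Delta\|_{\rm F}^2\le\|W-G\|_{\rm F}^2 .$$

Each of the first $\rho$ rows of $W-G$ has length at most $\|W\|+\tau$. Each of the $\rho$ columns of the lower left block $W_{21}$ has length at most $\|W\|$. The remaining block $(1-\theta)W_{22}$ has spectral norm at most $(\|W\|-\tau)_+$. Therefore

$$\|W-G\|_{\rm F}^2\le\rho(\|W\|+\tau)^2+\rho\|W\|^2+(p\wedge q)(\|W\|-\tau)_+^2 .$$

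Finally, $(\|W\|+\tau)^2\le2\|W\|^2+2\tau^2$. ∎

### S.2. Proof of Theorem 1

Move from $(\hat{\mathcal L},\hat{\mathcal S})$ a fraction $t\in(0,1)$ of the way to $(\mathcal L^*,\mathcal S^*)$. The new point is feasible, so the objective does not decrease. Bound the penalties by convexity, divide by $t$, and let $t\downarrow0$. This gives

$$\|\Delta_{\mathcal L}+\Delta_{\mathcal S}\|_{\rm F}^2\le\langle\mathcal E,\Delta_{\mathcal L}+\Delta_{\mathcal S}\rangle+\lambda\big(\|\mathcal L^*\|_\star-\|\hat{\mathcal L}\|_\star\big)+\mu\big(R(\mathcal S^*)-R(\hat{\mathcal S})\big).$$

Put $\mathcal W=\mathcal E-2\Delta_{\mathcal L}$. Moving the cross term to the right yields

$$\mathrm{Err}\le\langle\mathcal E,\Delta_{\mathcal L}\rangle+\lambda\big(\|\mathcal L^*\|_\star-\|\hat{\mathcal L}\|_\star\big)+\langle\mathcal W,\Delta_{\mathcal S}\rangle+\mu\big(R(\mathcal S^*)-R(\hat{\mathcal S})\big).$$

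Double this inequality and subtract $\mathrm{Err}$ from both sides. By Parseval's identity, the result is

$$\mathrm{Err}\le\frac1{d_3}\sum_kQ_\lambda\big(\widetilde{\mathcal L^*}_k,(\widetilde{\Delta_{\mathcal L}})_k,\widetilde{\mathcal E}_k\big)+\sum_gQ_\mu\big(\mathcal S^*_g,(\Delta_{\mathcal S})_g,\mathcal W_g\big).$$

Apply Lemma 1 to every term. With $\xi_k=(\|\widetilde{\mathcal E}_k\|-\lambda)_+$ and $r\le d$, the $k$th term of the first sum is at most

$$\big(2\lambda^2+3(\lambda+\xi_k)^2\big)r+d\,\xi_k^2\le8\lambda^2r+7d\,\xi_k^2 .$$

Since $\|\Delta_{\mathcal L}\|_{l_\infty}\le2\alpha$, we have $\|\mathcal W_g\|\le w\le\mu$ for every $g$. The ranks of the vectors $\mathcal S_g^*$ add up to $s$, so the second sum is at most $(2\mu^2+3w^2)s$. This proves Eq. (3).

If $\lambda\ge\|\mathcal E\|_{\rm sp}$, then $\Xi=0$, and the last claim follows from $w\le\mu$. ∎

### S.3. Proof of Lemma 2

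(I). Let $\mathbb U_p$ be a maximal $\frac12$-separated subset of the unit sphere of $\mathbb C^p=\mathbb R^{2p}$. The open balls of radius $\frac14$ about its points are disjoint and lie in a ball of radius $\frac54$. Hence $|\mathbb U_p|\le25^p$.

By maximality, each unit vector $y$ has some $u\in\mathbb U_p$ with $\langle u,y\rangle=1-\frac12\|u-y\|^2\ge\frac78$. Using this once on each side of $\widetilde{\mathcal E}_k$ gives

$$\max_{u\in\mathbb U_{d_1},\,v\in\mathbb U_{d_2}}\langle u,\widetilde{\mathcal E}_kv\rangle\ge\big(\tfrac78\big)^2\|\widetilde{\mathcal E}_k\|\ge\tfrac34\|\widetilde{\mathcal E}_k\| .$$

In $\langle u,\widetilde{\mathcal E}_kv\rangle$, the coefficient of $\mathcal E_{ijl}$ has absolute value at most $|u_i||v_j|$. This variable is thus a centered Gaussian of variance at most $\sigma^2d_3$. By a union bound and the inequality $1-\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, the probability in (I) is at most

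$$25^{d_1+d_2}e^{-\frac9{32}(4D+t)^2}\le e^{3.5D^2}\,e^{-4.5D^2-t^2/4}.$$

(II). The variable $Z=\|\mathcal E_g\|^2/\sigma^2$ is chi-squared with $m$ degrees of freedom, so $\mathbb Ee^{Z/4}=2^{m/2}\le e^{m/2}$. Markov's inequality gives $\mathbb P[Z>2m+8\log n]\le n^{-2}$. Sum over the $n$ groups. ∎

### S.4. Proof of Theorem 2

Assume $n\ge2$, since otherwise there is nothing to prove. We bound the terms of Eq. (3).

*The low-rank terms.* Integrating Lemma 2(I) gives

$$\mathbb E\,\Xi\le7d\,\sigma^2d_3\int_0^\infty2t\,e^{-D^2-t^2/4}\,\mathrm dt=28\,d\,\sigma^2d_3\,e^{-D^2}\le\lambda^2e^{-D^2}.$$

If $r\ge1$, Markov's inequality shows that $\Xi\le\lambda^2r$ except with probability at most $e^{-D^2}$. If $r=0$, Lemma 2(I) with $t=0$ shows that $\Xi=0$ except with probability at most $d_3e^{-D^2}$. Outside the exceptional event, in either case,

$$8\lambda^2r+\Xi\le9\lambda^2r=144\,\sigma^2D^2d_3\,r\le576\,\sigma^2N\varrho_{\rm r}.$$

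*The sparse term.* Except with probability at most $1/n$, Lemma 2(II) gives

$$w\le\sigma\sqrt{2m+8\log n}+4\alpha\sqrt m .$$

In case (I), we have $m=1$, $n=N$ and $2\le8\log N$. So $w\le4\sigma\sqrt{\log N}+4\alpha\le\mu$. By the Cauchy–Schwarz inequality,

$$2\mu^2+3w^2\le(2\cdot80+3\cdot32)(\sigma^2\log N+\alpha^2)=256(\sigma^2\log N+\alpha^2).$$

In case (II), $w\le\mu$ because $\sqrt{2m+8\log n}\le2\sqrt m+6\sqrt{\log n}$. Since $\log n\le m$, we also have $\mu\le12(\sigma\vee\alpha)\sqrt m$ and $w\le8(\sigma\vee\alpha)\sqrt m$. Hence

$$2\mu^2+3w^2\le480(\sigma\vee\alpha)^2m .$$

In both cases Theorem 1 applies. Divide Eq. (3) by $N$ and use $ms/N=\varrho_{\rm s}$. ∎

### S.5. Proof of Theorem 3

Fix a set $J$ of positions and $0\le\delta\le\sigma$. Let $\mathcal X$ have independent entries uniform on $\{\pm\delta\}$ in $J$ and zeros elsewhere. Suppose that $\mathcal Y=\mathcal X+\mathcal E$, with $\mathcal X$ independent of $\mathcal E$.

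For $j\in J$, condition on all entries of $\mathcal Y$ other than $\mathcal Y_j$. They are independent of $(\mathcal X_j,\mathcal Y_j)$, and any estimate of $\mathcal X_j$ becomes a function $f(\mathcal Y_j)$. With $p_\pm$ the densities of $\mathcal N(\pm\delta,\sigma^2)$, its mean squared error is

$$\frac12\int\big[(f-\delta)^2p_++(f+\delta)^2p_-\big]\ge\delta^2\int p_+\wedge p_-=2\delta^2\Phi(-\delta/\sigma)\ge0.3\,\delta^2 .$$

Sum over $j\in J$. It follows that every estimator has squared-error risk at least $0.3\,\delta^2|J|$ at some value of $\mathcal X$. We use this twice.

First take $(\mathcal L^*,\mathcal S^*)=(\mathcal X,0)$ and $\delta=\sigma\wedge\alpha$. Let $J$ consist of $r$ lateral slices if $d_2\le d_1$, and of $r$ horizontal slices otherwise. Each Fourier slice of $\mathcal X$ then has at most $r$ nonzero columns or rows, so the pair lies in $\mathbb A(r,s,\alpha)$. As $|J|=Nr/d$, we get $\mathsf M\ge0.3(\sigma\wedge\alpha)^2r/d$.

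Next take $(\mathcal L^*,\mathcal S^*)=(0,\mathcal X)$ and $\delta=\sigma$, with $J$ a union of $s$ groups. As $|J|=Ns/n$, we get $\mathsf M\ge0.3\,\sigma^2s/n$.

Averaging the two bounds proves the theorem. ∎

### S.6. The example in Remark 3

This example is not used in the proofs above. Given $c>0$, fix $\sigma,\alpha>0$ and $d_1=d_2$ so large that $e^{-cD^2}+1/d_2\le\frac12$. Let $\mathcal L^*=\mathcal S^*=0$ and $\lambda=4\sigma D\sqrt{d_3}$. In each setting and for all large $d_3$, [1, Theorem 2] asserts that $(0,0)$ solves Problem (2) with probability at least $\frac12$.

For integers $0<h<d_3/2$, let $\mathcal T^h$ vanish outside the tube $(1,1,:)$, with $\mathcal T^h_{11l}=\cos(2\pi h(l-1)/d_3)$. These tensors are orthogonal, and $\|\mathcal T^h\|_{\rm F}^2=d_3/2$. Each has exactly two nonzero Fourier coefficients, both equal to $d_3/2$, so $\|\mathcal T^h\|_\star=1$.

If $(0,0)$ is a solution, comparing it with $(t\mathcal T^h,0)$ as $t\downarrow0$ gives $\langle\mathcal E,\mathcal T^h\rangle\le\lambda$ for all $h$. These inner products are independent $\mathcal N(0,\sigma^2d_3/2)$ variables. The probability that all of them are at most $\lambda$ is therefore

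$$\Phi\big(4\sqrt2\,D\big)^{\lceil d_3/2\rceil-1},$$

which tends to $0$ as $d_3\to\infty$. This contradicts the assertion.

Since $\langle\mathcal E,\mathcal T^h\rangle\le\|\mathcal E\|_{\rm sp}$, the calculation also shows that $\mathbb P[\|\mathcal E\|_{\rm sp}>4\sigma D\sqrt{d_3}]\to1$, contrary to [1, Lemma 2]. ∎
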